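# Polynomial Time Agnostic Learning of Multi-Sphere Classifiers with a Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a polynomial time procedure that learns unions of balls in any separable metric space under arbitrary label noise. From $n$ examples it returns a union of balls centered at data points. With high probability, and for every $q$, its error exceeds the margin error of the best union of $q$ balls by $O(\sqrt{q\log^3 n/n})$. The competing balls have arbitrary centers and radii, and the margin error charges them for each negative example within three times a radius. The bound involves no dimension, and its rate is optimal up to the logarithms. If sparse noisy parities are hard to distinguish from random labels, then no factor below three permits polynomial time learning in all metric spaces, even when candidate centers are given. For data in a Euclidean ball and a factor $1+\gamma$, we show that $q^{O(1/\gamma^2)}$ examples suffice for polynomial time learning to any fixed accuracy, in every dimension. Under the same hardness hypothesis, this exponent is optimal up to a constant for small $\gamma$ and sufficiently fine accuracy. We also prove the conjecture of Cannon, Ettinger, Hush and Scovel that fixed center class cover is NP-hard.

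**Keywords:** Computational Learning Theory, Agnostic Learning, Data Dependent Classes, Class Cover, Structural Risk Minimization

## 1. Introduction

Cannon et al. (2002) proposed data dependent hypothesis classes as a way to obtain dimension independent performance from tractable learning procedures. Their principal example is the multi-sphere classifier, a union of $q$ balls centered at positive sample points. Its estimation error is $O(\sqrt{q\log n/n})$ in any metric space, and structural risk minimization over $q$ is consistent. However, they found that empirical risk minimization is NP-hard when $q$ is part of the input. They conjectured that it stays hard when the centers are fixed, and left open whether a useful polynomial time approximation exists.

The difficulty is caused by noise. When some union of $q$ such balls fits the sample, greedy set cover finds a consistent union of $O(q\log n)$ balls, as in the set covering machine of Marchand and Shawe-Taylor (2002). With noise the learner must also decide which points to give up. An approximation that multiplies the number of errors by a constant leaves an excess risk that does not vanish with the sample size.

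Earlier work controls this difficulty through the dimension, the scale, or the number of balls. Ben-David et al. (1997) learn geometric concepts agnostically in constant dimension. Gottlieb et al. (2014) remove noisy points by bipartite vertex cover at one global scale, and obtain bounds in terms of the doubling dimension. Hanneke et al. (2021) obtain universal consistency from nets, again at one scale. Ben-David et al. (2002) study optimization over a single Euclidean ball with a margin, and Ashlagi et al. (2026) show that a margin factor above three makes a single ball learnable in every metric space. For the related class of intersections of $q$ halfspaces with a margin, Chandrasekaran et al. (2024) give an agnostic learner whose run time is quasipolynomial in $q$.

We show that a constant margin removes the computational obstacle for any number of balls, at any mixture of scales. Let $e_{\rho,q}$ be the least error of a union of $q$ balls when a negative example counts as an error as soon as it lies within $\rho$ times the radius of one of them. One polynomial time procedure, with no parameters, returns a multi-sphere classifier $f^*$ such that with high probability

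$$e(f^*)\le \inf_{q\ge1}\left(e_{3,q}+260\sqrt{\frac{q\log^3 n}{n}}\right).$$

The coefficient of $e_{3,q}$ is one, and nothing is assumed about the distribution. The classifier may use more than $q$ balls. The procedure only compares distances, so it can be run through a kernel. In Hilbert space it attains the same rate for every fixed $\rho>1+\sqrt2$.

We then determine the cost of smaller margins, assuming a standard hypothesis on sparse noisy parities. In general metric spaces no polynomial time learner exists for any $\rho<3$. For bounded Euclidean data every margin $\rho=1+\gamma$ can be handled. However, for small $\gamma$ and fine enough fixed accuracy, the sample size needed by polynomial time learners is $q^{\Theta(1/\gamma^2)}$, whereas nearly linear sample size suffices with unlimited computation.

The method measures a cleaned sample by the length of its longest *ladder*, a sequence of balls each of which excludes the earlier centers. Bounding this length imposes linear inequalities on the set of discarded points. We round fractional solutions of these inequalities with no multiplicative loss in the error. The result is a long list of balls in which the later balls matter for few points, and we prove a deviation bound adapted to such lists.

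Section 2 proves the deviation bound, and Section 3 relates margins to ladders. Section 4 settles the fixed center conjecture and constructs our data dependent class. Section 5 carries out structural risk minimization over it. Section 6 proves the lower bounds and summarizes the trade-offs.

## 2. Uniform convergence over layered data dependent classes

Let $X$ be a measurable space, let $Z=X\times\{0,1\}$, and let $\mu$ be a probability measure on $Z$. The sample $z_n=((x_1,y_1),\dots,(x_n,y_n))$ consists of $n\ge3$ independent draws from $\mu$, of which $n_1$ have label 1. We identify a classifier $f$ with the set on which it equals one, and write $e(f)=\mu\{(x,y):f(x)\ne y\}$. Logarithms are natural.

Fix a measurable function $D:X\times X\to\mathbb R$, and call $B(c,r)=\{x:D(c,x)\le r\}$ a ball. In the main application $D$ is the metric of a separable space. We use metric properties only where we say so.

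**Definition 1** *A* list *is a sequence $B_1,\dots,B_n$ of sets, each either empty or of the form $B(x_i,D(x_i,x_{i'}))$ with $y_i=1$. For $2^j\le n$ put*

$$F_{-1}=\emptyset,\qquad F_j=\bigcup_{i\le 2^j}B_i,\qquad A_j=F_j\setminus F_{j-1}.$$

*Let $a_j$ and $b_j$ be the numbers of positive and negative sample points in the layer $A_j$. For an integer $J\ge0$ with $2^J\le n$, put $\theta_j=2^{j-J}$. For $-1\le K\le J$ define the score*

$$\Psi(J,K)=n_1+\sum_{j=0}^{K}\big((1+\theta_j)b_j-(1-\theta_j)a_j\big)+27(J+1)2^J\log n .$$

Without the $\theta_j$ and the last term, the score would be the number of empirical errors of $F_K$. The following bound combines the compression argument of Littlestone and Warmuth (1986) with chaining.

**Theorem 2** *With probability at least $1-3n^{-2}$, every list and every pair $J,K$ satisfy*

$$n\,e(F_K)\le\Psi(J,K)+\sqrt{n\log n}.$$

**Proof** Let $S$ be binomial with mean $m$, so that $\mathbb E e^{tS}\le\exp((e^t-1)m)$ for all real $t$. Let $0<\theta\le1$ and $\kappa>0$. Apply Markov's inequality with $t=\log(1+\theta)$ and with $t=-\theta$. Since $\log(1+\theta)\ge\theta(1-\theta)$ and $1-e^{-\theta}\ge\theta/(1+\theta)$, each of

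$$m\ge(1-\theta)S-\kappa/\theta,\qquad m\le(1+\theta)S+2\kappa/\theta \tag{1}$$

fails with probability at most $e^{-\kappa}$.

Name each member of a list by its two indices, or by a symbol for the empty set. The layer $A_j$ then has at most $(n^2+1)^{2^j}\le n^{3\cdot2^j}$ possible names, each involving at most $2^{j+1}$ indices. Fix $J$, $j$ and a name, and condition on the examples it involves. The set $A_j$ is now fixed, and the remaining examples are independent draws from $\mu$.

Apply the first inequality in Equation 1 to the remaining positive examples in $A_j$, and the second to the negative ones, with $\theta=\theta_j$ and $\kappa=7\cdot2^j\log n$. Restoring the omitted indices costs at most $2^{j+1}$ in each. Hence

$$n\mu(A_j\times\{0\})-n\mu(A_j\times\{1\})\le(1+\theta_j)b_j-(1-\theta_j)a_j+2^{j+2}+21\cdot2^J\log n .$$

The last two terms total at most $27\cdot2^J\log n$. There are at most $n^2$ pairs $(J,j)$, so all these inequalities hold except with probability $2n^{-2}$.

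Hoeffding's inequality gives $n\mu(X\times\{1\})\le n_1+\sqrt{n\log n}$ except with probability $n^{-2}$. The theorem follows from

$$e(F_K)=\mu(X\times\{1\})+\sum_{j=0}^K\big(\mu(A_j\times\{0\})-\mu(A_j\times\{1\})\big).\qquad\blacksquare$$

## 3. Classification with a margin

**Definition 3** *Let $D$ be a metric and let $\rho\ge1$. The $\rho$-good set of the balls $B(c_i,r_i)$, $r_i\ge 0$, is*

$$G=\Big\{(x,1):x\in\bigcup_iB(c_i,r_i)\Big\}\cup\Big\{(x,0):x\notin\bigcup_iB(c_i,\rho r_i)\Big\}.$$

*Their $\rho$-margin error is $\mu(Z\setminus G)$. We write $e_{\rho,q}$ for its infimum over all families of at most $q$ balls.*

The centers need not be data points, and the balls may overlap. Our procedure uses only one property of good sets, which makes sense for any function $D$. Introduce a symbol $\infty$, with $D(x,\infty)=+\infty$ for every $x$.

**Definition 4** *A* ladder *in $G\subseteq Z$ is a sequence of pairs $(p_1,\nu_1),\dots,(p_t,\nu_t)$, repetitions allowed, in which $(p_i,1)\in G$, either $(\nu_i,0)\in G$ or $\nu_i=\infty$, and*

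$$D(p_j,\nu_j)\le D(p_j,p_i)\qquad\text{for all } i<j .$$

*The ladder number $L(G)$ is the supremum of the lengths of ladders in $G$.*

Every subsequence of a ladder is a ladder, and only the first pair can use $\infty$. Ladders correspond to acyclic sets in the class cover catch digraph of Priebe et al. (2001). The proof of the next lemma uses the strict separation property of Balcan et al. (2008): a point is nearer to its own cluster than to any point with the other label.

**Lemma 5** *Let $G$ be the $\rho$-good set of $q$ balls.*

1. *In any metric space, $L(G)\le q$ if $\rho\ge3$.*
2. *In Hilbert space, $L(G)\le qs^2/(s^2-2)$ if $s=\rho-1>\sqrt2$.*

**Proof** Suppose that $p_i$ and $p_j$, with $i<j$, belong to a ladder and lie in the same ball $B(c,r)$ of the family. Then

$$D(p_j,p_i)\ge D(p_j,\nu_j)\ge D(c,\nu_j)-r>(\rho-1)r .$$

For $\rho\ge3$ this contradicts $D(p_j,p_i)\le2r$, which proves the first claim.

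In Hilbert space, suppose $M\ge2$ terms of the ladder lie in $B(c,r)$. Then

$$\binom M2s^2r^2<\sum_{i<j}\|p_i-p_j\|^2\le M\sum_i\|p_i-c\|^2\le M^2r^2,$$

and so $M\le s^2/(s^2-2)$. ■

Nearest prototype classifiers also have short ladders.

**Lemma 6** *Let $C_0,C_1$ be finite nonempty subsets of a metric space, let $\rho>3$, and let*

$$G=\{(x,y):D(x,C_{1-y})>\rho D(x,C_y)\}.$$

*Then $L(G)\le|C_1|\,\big(1+\log4/\log(\rho-2)\big)$.*

**Proof** For an example in $G$, let $\delta$ denote its distance to the prototypes of its own label. For a positive $p$ and a negative $\nu$ in $G$ we have

$$\rho\delta(p)<D(p,\nu)+\delta(\nu),\qquad\rho\delta(\nu)<D(p,\nu)+\delta(p).$$

Hence $D(p,\nu)>(\rho-1)\max\{\delta(p),\delta(\nu)\}$.

Consider a ladder of length $M\ge2$ whose positive points share a nearest prototype $c\in C_1$, and put $\delta_j=\delta(p_j)$. For $i<j$,

$$(\rho-1)\delta_j<D(p_j,\nu_j)\le\delta_j+\delta_i .$$

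Taking $i=j-1$ repeatedly gives $(\rho-2)^{M-1}\delta_M<\delta_1$. Taking $i=1$ gives $D(c,\nu_M)\le2\delta_M+\delta_1$. Since $\delta(\nu_M)<D(c,\nu_M)/3$,

$$3\delta_1<D(p_1,C_0)\le\delta_1+D(c,\nu_M)+\delta(\nu_M)\le\delta_1+\tfrac43(2\delta_M+\delta_1).$$

Thus $\delta_1<4\delta_M$, and so $(\rho-2)^{M-1}<4$. Now sum over $c\in C_1$. ■

## 4. Data Dependent Classes for Classification

We first show that fixing the centers does not make empirical risk minimization tractable. We then construct a data dependent class of polynomial size that competes with every cleaned sample of small ladder number.

### 4.1 Fixed centers

In FIXED CENTER CLASS COVER (Cannon et al., 2002, Definition 8) we are given a labeled sample and a subset of its positive points. The task is to choose a radius for each point of the subset so that the union of the closed balls makes the fewest errors.

**Theorem 7** *FIXED CENTER CLASS COVER is NP-hard, even for Euclidean points with coordinates in $\{0,1,2\}$.*

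**Proof** We reduce from VERTEX COVER. Given a graph on $\{1,\dots,m\}$, let $u_1,\dots,u_{2m+1}$ be the standard basis of $\mathbb R^{2m+1}$. The centers are the positive points $u_1,\dots,u_m$. Each edge $\{i,j\}$ gives a further positive point $u_i+u_j$. The negative points are $2u_1,\dots,2u_m$ and $u_{m+1},\dots,u_{2m+1}$.

The center $u_i$ is at distance 1 from $2u_i$ and from the points of its incident edges. It is at distance at least $\sqrt2$ from every other sample point, with equality for $u_{m+1},\dots,u_{2m+1}$. Setting all radii to 1 gives $m$ errors, whereas any radius of at least $\sqrt2$ gives more than $m$.

So an optimal solution has all radii below $\sqrt2$. If $S$ is the set of centers with radius at least 1, its error is $|S|$ plus the number of edges disjoint from $S$. Adding an endpoint of such an edge to $S$ does not increase this quantity. Its minimum is therefore the size of a smallest vertex cover. ■

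### 4.2 A class of polynomial size

In this subsection the sample is fixed. We identify examples with their indices, and write $I_1$ and $I_0$ for the positive and negative ones. Assume that $I_1$ is nonempty.

A vector $w\in[0,1]^n$ records the extent to which each example is discarded, and we put $w_\infty=0$. The *weight* of a ladder in the sample is

$$\sum_{i=1}^t(1-w_{p_i}-w_{\nu_i}). \tag{2}$$

Suppose $w$ is the indicator of the complement of a subsample $G$. Then every ladder has weight at most $L(G)$, because the pairs with a positive contribution form a ladder in $G$.

We round $w$ at a threshold $\tau\in[0,1)$, as one rounds a fractional bipartite vertex cover. A positive example $p$ is retained if $\tau<1-w_p$, and a negative example $\nu$ is retained if $w_\nu\le\tau$.

For a retained $p$, consider the sample points strictly nearer to $p$ than every retained negative example. Let $B^\tau(p)$ be the ball centered at $p$ through the farthest of them. If there is no such point, or if $p$ is not retained, put $B^\tau(p)=\emptyset$.

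A negative example $\nu$ can lie in $B^\tau(p)$ only if $\tau<w_\nu$. A positive example $p'$ lies in it exactly when $\tau<c(p,p')$, where

$$c(p,p')=\min\Big(\{1-w_p\}\cup\{w_\nu:\nu\in I_0,\ D(p,\nu)\le D(p,p')\}\Big).$$

Points that fail to cover one another yield a heavy ladder, even if the failures occur at different thresholds.

**Lemma 8** *Let $s_1,\dots,s_t\in I_1$, and put $\tau_i=\max_{j\ne i}c(s_j,s_i)$, an empty maximum being zero. One can find in polynomial time a ladder of length at most $t$ and weight at least $\sum_i(1-w_{s_i}-\tau_i)_+$.*

**Proof** Keep the indices $i$ with $\tau_i<1-w_{s_i}$, and arrange them in nondecreasing order of $\tau_i$. Pair $s_i$ with an element $\nu_i$ that minimizes $D(s_i,\nu)$ over all $\nu\in I_0\cup\{\infty\}$ with $w_\nu\le\tau_i$. The weight is then as claimed.

If $i$ precedes $j$, then

$$c(s_j,s_i)\le\tau_i\le\tau_j<1-w_{s_j}.$$

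So the minimum defining $c(s_j,s_i)$ is attained by some $\nu\in I_0$ with $D(s_j,\nu)\le D(s_j,s_i)$ and $w_\nu\le\tau_j$. By the choice of $\nu_j$ we obtain $D(s_j,\nu_j)\le D(s_j,s_i)$, as required. ■

**Lemma 9** *Given $w$ and an integer $1\le\ell\le n$, one can find in polynomial time either a ladder of length at most $n$ and weight at least $2\ell$, or a sequence $p_1,\dots,p_n\in I_1$ such that*

$$U_M:=\sum_{p\in I_1}\Big(1-w_p-\max_{i\le M}c(p_i,p)\Big)_+\le\frac{10n\ell}{M},\qquad1\le M\le n. \tag{3}$$

**Proof** Start from $U_0\le n$, and choose each $p_{M+1}$ to minimize $U_{M+1}$, allowing repetitions.

Suppose that every step with $U_M>10\ell$ satisfies $U_M-U_{M+1}\ge U_M^2/(10n\ell)$. Each such step increases $1/U_M$ by at least $1/(10n\ell)$. Once $U_M\le10\ell$, Equation 3 holds for that and all later indices. So it holds throughout.

Otherwise some step has $U=U_M>10\ell$ and decrease $\Delta<U^2/(10n\ell)$. For $p\in I_1$ consider the possibly empty interval

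$$T_p=\Big[\max_{i\le M}c(p_i,p),\ 1-w_p\Big),$$

and let $g(s,p)$ be the length of $T_p\cap[0,c(s,p))$. Then $\sum_p|T_p|=U$. The greedy choice gives $\sum_pg(s,p)\le\Delta$ for every $s\in I_1$.

Put $t=\lceil4n_1\ell/U\rceil$. Then $t\le5n\ell/U\le n$ and $t\Delta\le U/2$. For independent uniform $s_1,\dots,s_t\in I_1$, the quantity

$$\Phi=\sum_i|T_{s_i}|-\sum_{i\ne j}g(s_j,s_i)$$

has expectation at least

$$\frac{tU}{n_1}-\frac{t^2\Delta}{n_1}\ge\frac{tU}{2n_1}\ge2\ell .$$

Each term of $\Phi$ involves at most two of the $s_i$. We can therefore fix them one at a time without decreasing the conditional expectation, and find a sequence with $\Phi\ge2\ell$ in polynomial time. In the notation of Lemma 8,

$$(1-w_{s_i}-\tau_i)_+\ge|T_{s_i}\setminus[0,\tau_i)|\ge|T_{s_i}|-\sum_{j\ne i}g(s_j,s_i).$$

That lemma now supplies the ladder. ■

We never need to test all the ladder inequalities, since each attempt at rounding either succeeds or exposes a violated one. This is the round-or-cut strategy of Carr et al. (2000). We implement it with the relaxation method of Agmon (1954) and Motzkin and Schoenberg (1954).

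**Theorem 10** *In time polynomial in $n$, using only the labels and comparisons among the values $D(x_i,x_j)$, one can construct a family $\mathcal F_{z_n}$ of lists with the following property. Suppose that deleting $E$ examples leaves a subsample of ladder number at most $\ell$, where $\ell\in\{1,\dots,n\}$. Then there are $w\in[0,1]^n$ with $\sum_iw_i\le E+1$, a random threshold $\tau$, and a list in $\mathcal F_{z_n}$ depending on $\tau$, such that*

1. *each negative example $\nu$ lies in some ball of the list with probability at most $w_\nu$;*
2. *each positive example $p$ fails to be retained with probability $w_p$;*
3. *for $1\le M\le n$, the expected number of retained positive examples outside the first $M$ balls is at most $10n\ell/M$.*

**Proof** Put $h=1/(2n^2)$. For each pair $(E,\ell)\in\{0,\dots,n\}\times\{1,\dots,n\}$, start at $w=0$ and repeat the following round at most $2n^3+1$ times.

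- If $\sum_iw_i>E+1$, put $v=(-1,\dots,-1)$.
- Otherwise apply Lemma 9. If it returns a sequence, stop. If it returns a ladder, let $v_i$ be the number of occurrences of example $i$ in the ladder.
- Replace $w$ by $w+hv$ and clip each coordinate to $[0,1]$.

If the loop stops with a sequence $p_1,\dots,p_n$, add to $\mathcal F_{z_n}$ the list $B^\tau(p_1),\dots,B^\tau(p_n)$ for each $\tau\in\{0,h,\dots,1-h\}$. All coordinates of $w$ remain multiples of $h$, and the construction takes polynomial time.

Now let $(E,\ell)$ be as in the statement, and let $w^*$ be the indicator of the deleted examples. We claim that every update satisfies $\langle v,w^*-w\rangle\ge1$. For $v=(-1,\dots,-1)$ this is immediate. For a ladder, the inner product is its weight under $w$ minus its weight under $w^*$, which is at least $2\ell-\ell$.

In both cases $\|v\|^2\le2n^2$, and clipping cannot increase the distance to $w^*$. Each update therefore decreases $\|w-w^*\|^2$ by at least $2h-2n^2h^2=h$. The initial value is at most $n$, so the loop stops with a sequence after at most $2n^3$ updates.

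Take the final $w$, and let $\tau$ be uniform on the grid. For every multiple $a$ of $h$ in $[0,1]$, the event $\tau<a$ has probability $a$. This gives the first two properties, and shows that the expectation in the third equals $U_M$. ■

**Corollary 11** *Given a sample in a metric space and $1\le M\le n$, one can find in polynomial time a union of at most $M$ balls centered at positive examples with the following property. For every $q\ge 1$ it makes at most $E_q+1+10nq/M$ errors, where $E_q$ is the least number of examples outside the $3$-good set of $q$ balls.*

**Proof** Take the first $M$ balls of each list in $\mathcal F_{z_n}$, and select the union with the fewest errors. For $q\le n$, apply Lemma 5 and add the three estimates of Theorem 10. For $q>n$ the bound is trivial. ■

## 5. Structural Risk Minimization

Combining Corollary 11 with a penalty for the number of balls would give a rate of about $(q/n)^{1/3}$. The layered score does better, because later balls are needed only for a small part of the sample.

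Add the list of empty sets to $\mathcal F_{z_n}$, taking it to be the only list if $n_1=0$. Our procedure minimizes $\Psi(J,K)$ over the lists in $\mathcal F_{z_n}$ and all admissible $J,K$, breaking ties in a fixed order. It returns the corresponding classifier $f^*_{z_n}=F_K$. It is deterministic and runs in polynomial time.

**Theorem 12** *Let $D$ be any measurable function, $\mu$ any distribution, and $n\ge3$. With probability at least $1-4n^{-2}$,*

$$e(f^*_{z_n})\le\inf_{G,\ell}\left(\mu(Z\setminus G)+260\sqrt{\frac{\ell\log^3n}{n}}\right),$$

*where the infimum is over integers $\ell\ge1$ and measurable $G\subseteq Z$ with $L(G)\le\ell$.*

**Proof** First fix $G$ and $\ell$. We may assume $\ell\le n$. Let $E$ be the number of examples outside $G$. Choose $J$ so that

$$2^J\le\sqrt{n\ell/\log n}<2^{J+1}.$$

Then $J\ge0$ and $2^J\le n$. We claim that the least score satisfies

$$\min\Psi\le E+1+(J+1)\big(40n\ell2^{-J}+27\cdot2^J\log n\big). \tag{4}$$

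If $n_1=0$, the empty list proves this. Otherwise take the random list of Theorem 10. Independently choose $K\in\{-1,\dots,J\}$ with

$$\Pr(K\ge j)=\frac1{1+\theta_j},\qquad0\le j\le J.$$

This is possible because the right side decreases with $j$. We bound the expected score one example at a time, averaging first over $K$.

A negative example in layer $A_j$ contributes $(1+\theta_j)\Pr(K\ge j)=1$. One outside $F_J$ contributes nothing. So the negative examples contribute at most $\sum_{\nu\in I_0}w_\nu$ in expectation.

A positive example in $A_j$ contributes, including its share of $n_1$,

$$1-\frac{1-\theta_j}{1+\theta_j}\le\min\{1,2\theta_j\}.$$

One outside $F_J$ contributes 1. So the positive examples that are not retained contribute at most $\sum_{p\in I_1}w_p$ in expectation. For $j\ge1$, an example in $A_j$ is outside the first $2^{j-1}$ balls. By the third property in Theorem 10, the retained positive examples contribute at most

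$$2\theta_0n+\sum_{j=1}^J2\theta_j\frac{10n\ell}{2^{j-1}}+\frac{10n\ell}{2^J}\le40(J+1)n\ell2^{-J}.$$

Since $\sum_iw_i\le E+1$, Equation 4 follows.

By the choice of $J$, the last bracket in Equation 4 is at most $107\sqrt{n\ell\log n}$. Also $J+1\le2.36\log n$ for $n\ge3$. Hoeffding's inequality gives $E\le n\mu(Z\setminus G)+\sqrt{n\log n}$ except with probability $n^{-2}$. By Theorem 2, with probability at least $1-4n^{-2}$,

$$e(f^*_{z_n})\le\mu(Z\setminus G)+256\sqrt{\ell\log^3n/n}.$$

The infimum in the theorem is not random. Apply this bound to a pair $(G,\ell)$ whose value is within $4\sqrt{\log^3n/n}$ of that infimum. ■

### 5.1 Multi-sphere classifiers in metric spaces

**Theorem 13** *Let $X$ be a separable metric space, let $\mu$ be any Borel distribution on $Z$, and let $n\ge3$. With probability at least $1-4n^{-2}$,*

$$e(f^*_{z_n})\le\inf_{q\ge1}\left(e_{3,q}+260\sqrt{\frac{q\log^3n}{n}}\right).$$

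*If $X$ is a Hilbert space, then on the same event, for every $q\ge1$ and every $s>\sqrt2$,*

$$e(f^*_{z_n})\le e_{1+s,q}+260\sqrt{\frac{s^2}{s^2-2}\cdot\frac{q\log^3n}{n}} .$$

**Proof** Combine Theorem 12 with Lemma 5. ■

By Lemma 6, the same classifier also competes at this rate with every nearest prototype rule that has $q$ positive prototypes, for any fixed margin factor above three.

The rate is optimal up to the logarithms. On a space of $q\ge2$ points, balls of radius zero realize every classifier, with margin error equal to its error. For $n\ge q$, every learner on this space has expected excess error $\Omega(\sqrt{q/n})$ for some distribution (Devroye et al., 1996, Chapter 14).

The margin also costs nothing in the limit. We recover the consistency theorem of Cannon et al. (2002, Theorem 16) without its NP-hard minimization step.

**Corollary 14** *If $X$ is Polish, then $e(f^*_{z_n})$ converges to the Bayes error with probability one.*

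**Proof** Let $A$ be a Bayes classifier and let $\epsilon>0$. Choose a compact $C\subseteq A$ with $\mu((A\setminus C)\times\{1\})<\epsilon$. Choose $r>0$ so that the points outside $C$ but within $3r$ of it have probability below $\epsilon$. Finitely many balls of radius $r$ centered in $C$ cover $C$, and their $3$-margin error is at most $e(A)+2\epsilon$. Apply Theorem 13 and the Borel–Cantelli lemma. ■

### 5.2 Small margins in Euclidean space

**Definition 15** *An* efficient $\rho$-learner *receives $q$, $\epsilon$ and $n(q,\epsilon)$ examples. For every distribution on the space under consideration, it returns with probability at least $3/4$ a classifier of error at most $e_{\rho,q}+\epsilon$. The classifier may have any form. Both the learner and the classifier run in time polynomial in $q$, $1/\epsilon$ and the size of the input.*

Theorem 12 leaves the function $D$ free. We now choose it using a random projection, as in Arriaga and Vempala (2006), followed by a randomly shifted dyadic grid, as in Arora (1998).

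**Theorem 16** *There is an absolute constant $C$ with the following property. For $0<\gamma,\epsilon\le1$ and distributions on the unit ball of $\mathbb R^d$, there is an efficient $(1+\gamma)$-learner with*

$$n(q,\epsilon)\le(2q/\epsilon)^{C/\gamma^2},$$

*independently of $d$.*

**Proof** Fix at most $q$ balls with margin error at most $e_{1+\gamma,q}+\epsilon/4$. We may assume that their radii lie in $(0,2/\gamma]$. Indeed, a zero radius can be increased at arbitrarily small cost, and a ball missing the unit ball can be dropped. If a ball of radius above $2/\gamma$ meets the unit ball, then every negative example is a margin error, and the single ball $B(0,1)$ does at least as well.

Put $\eta=\gamma/11$. Let $k$ be the least power of four with $6q\exp(-k\eta^2/12)\le\epsilon/40$. Then $k\ge4/\gamma^2$ and $k=O(\gamma^{-2}\log(2q/\epsilon))$.

Let $\Pi$ be a $k\times d$ matrix with independent uniform entries $\pm k^{-1/2}$. Let $o$ be uniform in $[0,1)^k$, and put $\phi(x)=\Pi x+o$. Define $D(x,x')$ as the infimum of the side lengths $2^{-i}$, $i\ge0$, of half-open dyadic cubes containing both $\phi(x)$ and $\phi(x')$. If there is no such cube, put $D(x,x')=2$. The learner runs the procedure of Theorem 12 with this $D$. For inputs written in binary, only polynomially many digits of $o$ are needed.

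For each ball $B(c,r)$ of the family, let $h$ be the power of two with $r/(2\sqrt k)<h\le r/\sqrt k$. Note that $h\le1$. *Mark* each dyadic cube of side $h$ whose center $m$ satisfies

$$\|m-\phi(c)\|^2-kh^2/12\le(1+\gamma)r^2 .$$

These cubes lie within distance $2r$ of $\phi(c)$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$, so there are at most $17^k$ of them.

Let $G$ consist of the positive examples mapped into a marked cube and the negative examples mapped into none. Two positive examples in one marked cube of side $h$ have $D\le h$, while each has $D>h$ to every negative example of $G$. So they cannot occur together in a ladder, and $L(G)\le17^kq$.

To estimate $\mu(Z\setminus G)$, fix a point $x$ and a ball $B(c,r)$ of the family. Put $s=\|x-c\|$ and $v=\Pi(x-c)$. Write the center of the cube of side $h$ containing $\phi(x)$ as $\phi(x)+\xi$. Given $\Pi$, the vector $\xi$ is uniform on $[-h/2,h/2]^k$. Except with probability $6\exp(-k\eta^2/12)$,

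$$\big|\|v\|^2-s^2\big|\le\eta s^2,\qquad|\langle v,\xi\rangle|\le\eta r\|v\|,\qquad\big|\|\xi\|^2-kh^2/12\big|\le\eta r^2 .$$

Here the first inequality fails with probability at most $2\exp(-\frac k2(\frac{\eta^2}2-\frac{\eta^3}3))$ by Achlioptas (2003). Each of the others fails with probability at most $2\exp(-2k\eta^2)$ by Hoeffding's inequality. Together they give

$$\big|\|v+\xi\|^2-kh^2/12-s^2\big|\le3\eta s^2+2\eta r^2 .$$

If $s\le r$, the ball marks this cube, since $5\eta\le\gamma$. If $s>(1+\gamma)r$, it does not, since

$$(1-3\eta)s^2-2\eta r^2>(1+2\gamma-11\eta)r^2=(1+\gamma)r^2 .$$

Take a union bound over the balls, integrate over $x$, and apply Markov's inequality. With probability at least $9/10$ we obtain $\mu(Z\setminus G)\le e_{1+\gamma,q}+\epsilon/2$. Finally, since $17^kq=(2q/\epsilon)^{O(1/\gamma^2)}$, a sample of the stated size makes the remainder in Theorem 12 at most $\epsilon/2$ and its failure probability at most $1/10$. ■

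## 6. The trade-off between performance and computation

Lower bounds for learners that may output any classifier rest here on an average-case hypothesis.

**Definition 17 (SPARSE NOISY PARITY)** *Fix $k\ge3$. An instance consists of $\lceil N^{k/4}\rceil$ independent uniform tuples $(i_1,\dots,i_k)\in\{1,\dots,N\}^k$, each with a binary label. In the null case the labels are independent fair bits. In the planted case a uniform $\sigma\in\{0,1\}^N$ is drawn, and each label is $\sigma_{i_1}\oplus\dots\oplus\sigma_{i_k}$, flipped independently with probability $1/4$.*

The *sparse parity hypothesis* states that, for every $k\ge3$, no randomized polynomial time algorithm identifies each case with probability at least $2/3$ for all large $N$. Hypotheses of this kind go back to Feige (2002) and Alekhnovich (2003). The problem is commonly conjectured to be hard even with nearly $N^{k/2}$ examples. The use of sparse inputs to prove sample size lower bounds for efficient learners is due to Daniely et al. (2013).

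**Theorem 18** *Assume the sparse parity hypothesis.*

1. *Let $1\le\rho<3$. For every $a$ there is $\epsilon>0$ such that no efficient $\rho$-learner for general metric spaces has $n(q,\epsilon)=O(q^a)$.*
2. *Let $0<\gamma\le1/6$. There is $\epsilon>0$ such that no efficient $(1+\gamma)$-learner for Euclidean unit balls of all dimensions has $n(q,\epsilon)=O(q^{1/(144\gamma^2)})$.*

*Both statements hold even if the learner is given $q$ balls and need only compete with their subfamilies.*

**Proof** We place the tuples $x=(i_1,\dots,i_k)$ in a space with $q=kN$ centers $c_{j,i}$ and a common radius $r$, so that

$$D(x,c_{j,i})\le r\ \text{ if } i_j=i,\qquad D(x,c_{j,i})>\rho r\ \text{ otherwise.} \tag{5}$$

For the first statement take $k>\max\{3,4a\}$ and $r=1$. Let the distance from $x$ to $c_{j,i}$ be 1 if $i_j=i$ and 3 otherwise. Put distinct tuples at distance 2, and likewise distinct centers. Every triangle has a side of length 2 and all its sides lie in $[1,3]$, so this is a metric. Equation 5 holds for every $\rho<3$.

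For the second statement let $u\ge2$ be the largest power of two not exceeding $1/(3\gamma)$, and take $k=u^2$. Then $k/4>1/(144\gamma^2)$. Let the $c_{j,i}$ be the standard basis of $\mathbb R^{kN}$, and represent $x$ by the unit vector $u^{-1}\sum_jc_{j,i_j}$. The two squared distances are $r^2=2-2/u$ and $2$. Their ratio exceeds $1+1/u\ge(1+\gamma)^2$, so Equation 5 holds.

In the planted case, select the balls $B(c_{j,i},r)$ with $\sigma_i=1$. By Equation 5, their margin error equals the error of the disjunction $\sigma_{i_1}\vee\dots\vee\sigma_{i_k}$. Let $\pi$ be the fraction of ones in $\sigma$. Writing bits as signs, the correlation of the disjunction with the parity is $2(1-\pi)^k-(1-2\pi)^k$, and the noise halves it. The error is therefore

$$\frac12-\frac{(1-\pi)^k}{2}+\frac{(1-2\pi)^k}{4}.$$

Put $\epsilon=2^{-k-3}$. Since $\pi\to1/2$ in probability, this error is at most $1/2-3\epsilon$ with probability $1-o(1)$.

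A learner contradicting either statement uses $o(N^{k/4})$ examples. Run it, and estimate the error of its output on $O(\epsilon^{-2})$ fresh examples. In the planted case the error is at most $1/2-2\epsilon$ with probability at least $3/4-o(1)$. In the null case it is exactly $1/2$. Comparing the estimate with $1/2-\epsilon$ identifies each case with probability at least $2/3$ for large $N$, contrary to the hypothesis. ■

These lower bounds are purely computational. With $q$ given balls there are only $2^q$ subfamilies, so $O(q/\epsilon^2)$ examples suffice for exhaustive search. In Euclidean space nearly linear sample size suffices even for unknown balls. After the projection in Theorem 16, one can minimize empirical error over all unions of $q$ balls in $\mathbb R^k$, a class of VC dimension $O(qk\log 2q)$ (Blumer et al., 1989).

The table gives the dependence on $q$ of the sample size of efficient learners. An asterisk marks a lower bound that assumes the sparse parity hypothesis and a sufficiently small fixed $\epsilon$.

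| Space | Margin factor | Upper bound | Lower bound |
|---|---|---|---|
| Metric | $\rho\ge3$ | $O(q\log^3q)$ | $\Omega(q)$ |
| Metric | $\rho<3$ | – | above any prescribed power of $q$ (*) |
| Hilbert | fixed $\rho>1+\sqrt2$ | $O(q\log^3q)$ | $\Omega(q)$ |
| Euclidean ball | $1+\gamma$, $\gamma\le1/6$ | $q^{O(1/\gamma^2)}$ | $q^{\Omega(1/\gamma^2)}$ (*) |

We have not optimized the degree of the polynomial run time, and we do not know whether the logarithms in Theorem 12 are necessary. We also do not know the least margin in Hilbert space at which an efficient learner can have nearly linear sample size. For general metric spaces, under the sparse parity hypothesis, that margin is exactly three, and it is attained by balls centered at the data.
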